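# The price of non-linearity in testing the compatibility of data sets with a common prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prior-constrained parameter goodness-of-fit statistics PG\* and PG⁺ follow generalised $\chi^2$ distributions when the predictions are linear in the parameters. We give a finite-sample theory for non-linear models. We assume Gaussian errors of known covariance, Lipschitz predictions, and a growth condition that holds automatically for parameters with a prior or a bounded range. Kinks, boundaries and multiple minima are allowed.

Under the null hypothesis, PG\* differs from its linear counterpart by $O(\Lambda+\sqrt\Lambda)$ in mean absolute value. Here $\Lambda$ is essentially a log-determinant that compares the variation of the Jacobian with the precision of the fit. The numbers of parameters and data points do not enter otherwise. The order $\Lambda$ is optimal in the worst case: for every prescribed bound on the response to the nuisance parameters with large $\Lambda$, there is a model in which no test, however calibrated, reliably detects a tension of $\Delta\chi^2\approx c\Lambda$, with $c>0$ a numerical constant.

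The two statistics are not equally robust. In a benchmark with $q$ nuisance parameters and Jacobian variation $\ell$, the linear law holds uniformly for PG\* if $\ell\ll q^{-1/4}$ and for PG⁺ if $\ell\ll q^{-1/2}$. Both exponents are sharp.

## 1 Introduction

The parameter goodness-of-fit (PG) test [1] measures the tension between independent data sets by comparing their joint $\chi^2$ minimum with the separate minima. Coloma, Maltoni and Schwetz [2] extended it to data sets that share a prior on $q$ nuisance parameters, with $p$ further parameters left free. They introduced two statistics, PG\* and PG⁺, and showed that both have generalised $\chi^2$ distributions in linear models (see also [3]). These tests are already used in global neutrino fits [4].

Real fits are not linear. Systematic uncertainties are often numerous and are interpolated piecewise. Physical parameters may be bounded or periodic, and the $\chi^2$ may have several minima. Ref. [2] checks its distributions on a nearly linear example and leaves these situations open. How wrong can the distributions be? Is one statistic safer than the other? Could another test, or enough toy Monte Carlo, remove the problem?

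For data with Gaussian errors and Lipschitz predictions, we answer these questions through a single quantity. Let the matrix $\Delta$ bound the squared departure of the Jacobian from that of a linear model, and let $H$ be a lower bound on the precision of the fit, prior included. The relevant quantity is

$$\Lambda\simeq\ln\det(I+H^{-1}\Delta),$$

defined precisely in section 2. For weak non-linearity it is a trace, of second order in the variation of the Jacobian. For strong non-linearity it is the logarithm of a trials factor. We prove the following.

- Under the null hypothesis, PG\* differs from a variable with the law of [2] by $O(\Lambda+\sqrt\Lambda)$, with exponential tail bounds, for every true parameter value. A corresponding bound holds under alternatives (Theorem 3).
- Raising the threshold accordingly gives a valid test that costs $O(\Lambda)$ in detectable tension, up to a constant factor on the linear sensitivity. For every spectrum of $H^{-1}\Delta$ with $\Lambda$ large, some model forces a loss of this order on *every* test (Corollary 9 and Theorem 10).
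- PG⁺ has an additional error, of first order in the variation of the Jacobian. It can fail completely in models where PG\* is asymptotically exact (Theorem 7 and Proposition 8).

The basic estimate, Theorem 2, is a finite-sample form of Wilks' theorem [5] for a single non-linear least-squares fit.

Curvature corrections to such fits go back to Beale [6], and Andrews and Mikusheva [7] obtained rigorous critical values from a curvature bound. Both need smooth models. The closest general results we know are Spokoiny's finite-sample Wilks theorems [8, 9]. With $d$ parameters and a small relative variation $\ell$ of the Jacobian, their bracketing gives an error of order $\ell d$. For Gaussian least squares we obtain $\ell^2d+\ell\sqrt d$, and we require neither differentiability nor small $\ell$. For smooth models this leads to the dimension threshold that Portnoy [10] found for exponential families. Recent finite-sample results for other likelihoods are given in [11, 12], and trials factors for parameter scans in [13].

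Our main tool is a weighted version of Mourtada's comparison theorem [14] for the Wills functional [15]. The lower bound uses the mixture method [16], with a construction related to those for non-smooth functionals [17, 18] and to soft covering [19].

Section 2 fixes the notation. Sections 3 and 4 treat PG\* and PG⁺. Section 5 shows that the bounds are sharp, and section 6 summarises. Appendix A covers more than two data sets.

## 2 Setup and definition of the non-linearity

We choose units in which all measurement errors are standard normal. The two data sets and the prior measurement are

$$Y_S=m_S+g_S,\qquad S=A,B,P,$$

with independent standard normal vectors $g_S$. The parameters are $x=(\theta,\xi)\in\mathbb R^d$, where $d=p+q$. The predictions are $f_A(x)$, $f_B(x)$ and $f_P(x)=\xi$. The null hypothesis is that $m_S=f_S(\bar x)$ for all three $S$ and some $\bar x$.

Three fits $j\in\{AP,BP,ABP\}$ are needed. Write $Y_j,m_j,g_j,f_j$ for the stacked vectors, and let $\chi^2_{j,\min}=\min_x|Y_j-f_j(x)|^2$. The statistics PG\* and PG⁺ of [2] are

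$$T^*=\chi^2_{ABP,\min}-\chi^2_{AP,\min}-\chi^2_{BP,\min},\qquad T^+=T^*+|\hat\xi_{ABP}-Y_P|^2 .\tag{2.1}$$

**The linear reference.** Fix non-random matrices $J_A,J_B$, for example the Jacobians at a nominal point. Put $J_P=(0,I_q)$, and assume that $F_j=J_j^TJ_j$ is positive definite for each fit. Let $g_j^\perp$ be the component of $g_j$ orthogonal to the range of $J_j$. In the linear model the statistics under the null hypothesis would be

$$Q^*=|g_{ABP}^\perp|^2-|g_{AP}^\perp|^2-|g_{BP}^\perp|^2,\qquad Q^+=Q^*+|(g^\perp_{ABP})_P|^2 ,\tag{2.2}$$

where $(\cdot)_P$ selects the prior coordinates. These have the distributions found in [2]. In particular, $Q^*$ is distributed as $\chi^2_p+\sum_{i\le q}\rho_i(X_i-X_i')$. All terms are independent, $X_i,X_i'\sim\chi_1^2$, and the $\rho_i\in[0,1]$ are canonical correlations.

We write $\sigma_*$ and $\sigma_+$ for the standard deviations of $Q^*$ and $Q^+$, and set $\kappa=\mathbb E|(g^\perp_{ABP})_P|^2$. Thus $\mathbb EQ^*=p$ and $\mathbb EQ^+=p+\kappa$.

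**Assumptions.** Write $|v|_K^2=v^TKv$. For each fit we assume that there are matrices $\Delta_j\succeq0$ and $0\prec H_j\preceq F_j$, a number $\beta_j\ge0$, and a closed set $\Theta_j$ with $f_j(\Theta_j)=f_j(\mathbb R^d)$, such that

$$|f_j(x)-f_j(x')-J_j(x-x')|^2\le|x-x'|^2_{\Delta_j}\qquad(x,x'\in\mathbb R^d),\tag{2.3}$$

$$|f_j(x)-f_j(x')|^2+\beta_j\ge|x-x'|^2_{H_j}\qquad(x,x'\in\Theta_j).\tag{2.4}$$

These conditions involve neither the data nor the true parameters. They imply that all minima are attained. We define

$$\Lambda_j=\beta_j+\ln\det(I+H_j^{-1}\Delta_j),\qquad \delta_j=\min\{1,\lambda_{\max}(H_j^{-1}\Delta_j)\},\tag{2.5}$$

and put $\Lambda=\sum_j\Lambda_j$ and $\delta=\max_j\delta_j$. Note that $\delta\le\Lambda/\ln2$.

Two cases show the scope of the assumptions.

*Weak non-linearity.* If $\Delta_j\preceq F_j/4$, then (2.4) follows from (2.3) with $H_j=F_j/4$ and $\beta_j=0$. Hence $\Lambda_j\le4\operatorname{tr}(F_j^{-1}\Delta_j)$.

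*Arbitrary Lipschitz models.* Let each $\theta_i$ range over an interval of length $l_i$, and extend the predictions by clipping $\theta$ to this box. Then (2.3) holds for some $\Delta_j$. Take $\Theta_j$ to be the box times $\mathbb R^q$. The prior term alone gives (2.4) with

$$H_j=c\operatorname{diag}(l_1^{-2},\dots,l_p^{-2},I_q),\qquad\beta_j=cp,$$

for any $0<c\le1$ such that $H_j\preceq F_j$. No identifiability is required.

## 3 The PG\* test statistic

### 3.1 A single fit

We begin with a comparison inequality. Without the weight $|x-x_0|_K^2$, the monotonicity in its proof is Mourtada's theorem [14].

**Lemma 1.** *Let $\Theta\subset\mathbb R^d$, and let $a:\Theta\to\mathbb R^n$ satisfy $|a(x)-a(x')|\le|x-x'|_\Sigma$ with $\Sigma\succeq0$. For $G$ standard normal, $K\succ0$ and $x_0\in\mathbb R^d$,*

$$\mathbb E\sup_{x\in\Theta}\exp\Big(G\cdot a(x)-\tfrac12|a(x)|^2-\tfrac12|x-x_0|_K^2\Big)\le\det(I+K^{-1}\Sigma)^{1/2}.$$

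*Proof.* By continuity and monotone convergence we may take $\Theta=\{x_1,\dots,x_N\}$. Put

$$a_i=a(x_i),\qquad b_i=\Sigma^{1/2}(x_i-x_0),\qquad v_i(t)=(\sqrt{1-t}\,a_i,\sqrt t\,b_i),$$

and $C_{ik}=v_i\cdot v_k$. With $G'$ standard normal in $\mathbb R^{n+d}$, let

$$U_i=G'\cdot v_i-\tfrac12C_{ii}-\tfrac12|x_i-x_0|_K^2 .$$

For $\gamma>1$ set $\Psi=(\sum_ie^{\gamma U_i})^{1/\gamma}$ and $\pi_i=e^{\gamma U_i}/\Psi^\gamma$. Then $\partial_i\Psi=\Psi\pi_i$ and $\partial_i\partial_k\Psi=\Psi[\gamma\pi_i\mathbf 1_{i=k}-(\gamma-1)\pi_i\pi_k]$. Gaussian integration by parts gives

$$\begin{aligned}\frac{d}{dt}\mathbb E\Psi&=\frac12\,\mathbb E\Big[\sum_{i,k}\dot C_{ik}\,\partial_i\partial_k\Psi-\sum_i\dot C_{ii}\,\partial_i\Psi\Big]\\&=\frac{\gamma-1}4\,\mathbb E\Big[\Psi\sum_{i,k}\pi_i\pi_k\big(|b_i-b_k|^2-|a_i-a_k|^2\big)\Big]\ge0 .\end{aligned}$$

Letting $\gamma\to\infty$, we see that replacing $a(x)$ by $\Sigma^{1/2}(x-x_0)$ can only increase the expectation. After this replacement, the supremum of the exponent over all of $\mathbb R^d$ is $\frac12G^T\Sigma^{1/2}(\Sigma+K)^{-1}\Sigma^{1/2}G$. Its exponential has mean $\det(I-(\Sigma+K)^{-1}\Sigma)^{-1/2}$, which is the stated bound. ∎

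Now consider one fit and drop the index $j$. Let $M=f(\mathbb R^d)$ and $D=\operatorname{dist}(m,M)$, so that $D^2$ is the minimum $\chi^2$ for noise-free (Asimov) data. Write $g=w+g^\perp$, with $w$ in the range of $J$.

**Theorem 2.** *Assume (2.3) and (2.4). Let $u>0$ and $\mathcal E=\Lambda+\delta u$. For every mean $m$, with probability at least $1-3e^{-u}$,*

$$\big|\chi^2_{\min}-|g^\perp|^2-D^2\big|\le60\,(D+\sqrt{\mathcal E})(\sqrt{\mathcal E}+\sqrt u).\tag{3.1}$$

*If $D=0$, then on the same event every best fit $\hat x$ satisfies*

$$|f(\hat x)-m-w|\le10\sqrt{\mathcal E}.\tag{3.2}$$

The proof first fits the model to $m+w$ and expands around that point. The point is independent of $g^\perp$, so the first-order term is a single normal variable and carries no factor of the dimension.

*Proof.* Put $e(x)=f(x)-m-w$, so that

$$|Y-f(x)|^2=|g^\perp|^2+|e(x)|^2-2g^\perp\cdot e(x).\tag{3.3}$$

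Let $x_0\in\Theta$ be a minimiser of $|e(x)|$, chosen measurably as a function of $w$. Put $R=|e(x_0)|$.

*Step 1: $R$ is close to $D$.* Take any $x_1\in\mathbb R^d$ and let $v=(F+\Delta)^{-1}J^Tw$. By (2.3),

$$|f(x_1\pm v)-f(x_1)\mp w|^2\le2\big(|Jv-w|^2+|v|_\Delta^2\big)=2\,w^TBw,$$

where $B$ is the restriction of $I-J(F+\Delta)^{-1}J^T$ to the range of $J$. So every point of $M\pm w$ lies within $(2w^TBw)^{1/2}$ of $M$. Since $R=\operatorname{dist}(m+w,M)$, the triangle inequality gives $|R-D|\le(2w^TBw)^{1/2}$.

The eigenvalues of $B$ are $a_i/(1+a_i)$, where the $a_i$ are the eigenvalues of $F^{-1}\Delta$. As $H\preceq F$, we have $\operatorname{tr}B\le\Lambda$ and $\|B\|\le\delta$. The Laurent–Massart inequality [20] states that

$$w^TBw\le\operatorname{tr}B+2\sqrt{u\operatorname{tr}B^2}+2\|B\|u$$

with probability at least $1-e^{-u}$. The right side is at most $3\mathcal E$. On this event,

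$$|R-D|\le\sqrt{6\mathcal E}.\tag{3.4}$$

*Step 2: the first-order term.* From now on we condition on $w$. The variable $g^\perp\cdot e(x_0)$ is centred normal with variance at most $R^2$. With probability at least $1-e^{-u}$,

$$|g^\perp\cdot e(x_0)|\le R\sqrt{2u}.\tag{3.5}$$

If $\Delta=0$, the model is linear, $f(\hat x)=f(x_0)$, and the theorem follows. So assume $\Delta\ne0$.

*Step 3: the gain from leaving $x_0$.* For $x\in\Theta$ let $h(x)=f(x)-f(x_0)$, and let $h^\perp(x)$ be its component orthogonal to the range of $J$. We have

$$|h|\le2|e|,\qquad|h^\perp(x)-h^\perp(x')|\le|x-x'|_\Delta,\qquad|h^\perp|^2\le\delta(|h|^2+\beta).\tag{3.6}$$

The first inequality holds because $x_0$ minimises $|e|$. The second follows from (2.3). The third is trivial if $\delta=1$, and otherwise follows from the second, from $\Delta\preceq\delta H$ and from (2.4).

Set

$$\eta=\frac{\sqrt{\mathcal E}}{8\sqrt{\mathcal E}+R},\qquad\lambda=\frac{\eta}{4\delta},\qquad\Gamma=\sup_{x\in\Theta}\big[2g^\perp\cdot h-\eta(|h|^2+\beta)\big].$$

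With $a=2\lambda h^\perp$, (3.6) and (2.4) give

$$\lambda\eta(|h|^2+\beta)\ge\tfrac12|a|^2+\tfrac12\lambda\eta\,|x-x_0|_H^2 .$$

Lemma 1, with $\Sigma=4\lambda^2\Delta$ and $K=\lambda\eta H$, therefore yields

$$\mathbb E[e^{\lambda\Gamma}\mid w]\le\det(I+H^{-1}\Delta/\delta)^{1/2}.$$

Moreover $\delta\ln\det(I+H^{-1}\Delta/\delta)\le\Lambda/\ln2$. This is clear for $\delta=1$. For $\delta<1$ it follows from $\delta\ln(1+s/\delta)\le s\le\ln(1+s)/\ln2$ on $[0,1]$.

By Markov's inequality, $\Gamma\le4\mathcal E/\eta$ with probability at least $1-e^{-u}$. Using $|h|\le2|e|$ and $\eta\beta\le\mathcal E$, we then have, for all $x\in\Theta$,

$$2g^\perp\cdot h(x)\le4\eta|e(x)|^2+33\mathcal E+4R\sqrt{\mathcal E}.\tag{3.7}$$

*Step 4: conclusion.* Evaluating (3.3) at $x_0$ bounds $\chi^2_{\min}$ from above. For the lower bound, insert $e=e(x_0)+h$ and (3.7) in the last term of (3.3), and use $|e|\ge R$, $\eta\le1/8$ and $\eta R\le\sqrt{\mathcal E}$. With (3.5), this gives

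$$\big|\chi^2_{\min}-|g^\perp|^2-R^2\big|\le2R\sqrt{2u}+8R\sqrt{\mathcal E}+33\mathcal E .$$

Together with (3.4), this implies (3.1).

Finally, a best fit can be taken in $\Theta$ without changing $f(\hat x)$, and it satisfies $|e(\hat x)|^2\le R^2+2g^\perp\cdot h(\hat x)$. By (3.7),

$$|e(\hat x)|^2\le2\big(R^2+33\mathcal E+4R\sqrt{\mathcal E}\big).$$

For $D=0$ we have $R^2\le6\mathcal E$, and the right side is less than $100\mathcal E$. ∎

### 3.2 The distribution of the statistic

We restore the index $j$, and from now on write $D=D_{ABP}$. Since $D_{AP},D_{BP}\le D$, applying Theorem 2 to the three fits proves our main estimate.

**Theorem 3.** *Assume (2.3) and (2.4) for the three fits. Let $u>0$ and $\mathcal E=\Lambda+\delta u$. For arbitrary means, with probability at least $1-9e^{-u}$,*

$$\big|T^*-Q^*-(D^2-D_{AP}^2-D_{BP}^2)\big|\le180\,(D+\sqrt{\mathcal E})(\sqrt{\mathcal E}+\sqrt u).\tag{3.8}$$

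*Under the null hypothesis this reads $|T^*-Q^*|\le180(\mathcal E+\sqrt{\mathcal Eu})$, for every $\bar x$.*

Below, $C$ denotes a numerical constant that may change from line to line.

**Corollary 4.** *Under the same assumptions and the null hypothesis, $\mathbb E|T^*-Q^*|\le C(\Lambda+\sqrt\Lambda)$. If $\sigma_*>0$, then*

$$\sup_t|\mathbb P(T^*>t)-\mathbb P(Q^*>t)|\le C\Big(\frac{\Lambda+\sqrt\Lambda}{\sigma_*}\Big)^{1/3}.\tag{3.9}$$

*Proof.* For the first claim, integrate the tail bound and use $\delta\le\Lambda/\ln2$. For the second, the Carbery–Wright inequality [21] gives $\mathbb P(|Q-t|\le s)\le C(s/\sigma)^{1/2}$ for any quadratic polynomial $Q$ of a Gaussian vector with standard deviation $\sigma$. The left side of (3.9) is therefore at most $\mathbb E|T^*-Q^*|/s+C(s/\sigma_*)^{1/2}$. Optimise over $s$. ∎

The constants in (3.8) are large. The next two bounds are more suitable for numerical use. The first is a non-linear version of the identity $\mathbb EQ^*=p$.

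**Proposition 5.** *Suppose that (2.3) holds with $\Delta_j\preceq\ell^2F_j$ for some $\ell<1$. Under the null hypothesis,*

$$|\mathbb ET^*-p|\le(1-\ell)^{-2}\sum_j\operatorname{tr}(F_j^{-1}\Delta_j).$$

*Proof.* Consider one fit and let $\tau=\operatorname{tr}(F^{-1}\Delta)$. Evaluating (3.3) at $x=\bar x+F^{-1}J^Tw$ gives $\mathbb E(\chi^2_{\min}-|g^\perp|^2)\le\tau$.

For the other direction, the map $x\mapsto x-F^{-1}J^Te(x)$ is an $\ell$-contraction in $|\cdot|_F$. Its fixed point $x_1$ depends only on $w$, and $|e(x)|\ge(1-\ell)|x-x_1|_F$. We use the Sudakov–Fernique inequality [22]: of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. Conditionally on $w$, it gives

$$\mathbb E(|g^\perp|^2-\chi^2_{\min})\le\mathbb E\sup_v\big[2G\cdot\Delta^{1/2}v-(1-\ell)^2|v|_F^2\big]=\frac{\tau}{(1-\ell)^2}.$$

Now sum over the three fits. ∎

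The second bound concerns the far tail and holds for non-linearity of any size.

**Proposition 6.** *Assume (2.4), and suppose that $|f_S(x)-f_S(x')|\le|x-x'|_{L_S}$ for $S=A,B$. Under the null hypothesis, for $0<s<1$,*

$$\mathbb P(T^*>t)\le\frac{e^{-st/2}}{(1-s)^{q/2}}\prod_{S=A,B}e^{\beta_{SP}/32}\det\Big(I+\frac{4s}{1-s}H_{SP}^{-1}L_S\Big)^{1/2}.$$

*Proof.* Evaluating the joint fit at $\bar x$ gives $T^*\le|g_P|^2+W_A+W_B$, where $W_S=|g_S|^2-\chi^2_{SP,\min}$. Condition on $g_P$, which makes $W_A$ and $W_B$ independent. With $a=s(f_S-m_S)$,

$$\tfrac s2W_S\le\sup_{x\in\Theta_{SP}}\Big[g_S\cdot a-\tfrac12|a|^2-\tfrac{s(1-s)}2\,|f_{SP}(x)-(m_S,Y_P)|^2\Big].$$

Let $x_0$ minimise the last squared distance. By the triangle inequality and (2.4), that squared distance is at least $\frac14(|x-x_0|^2_{H_{SP}}-\beta_{SP})$. Apply Lemma 1, integrate over $g_P$, and use Markov's inequality. ∎

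Taking $s=1-1/t$ bounds the tail by $e^{-t/2}$ times a power of $t$. So for a fixed model with $p\ge1$, a nominal significance of $z$ standard deviations overstates the true one by at most $O(\ln z/z)$ as $z\to\infty$.

**Limiting cases: strong priors.** Let $f_S$ be a linear function of $\theta$ plus an arbitrary response $r_S(\xi)$, with $|r_S(\xi)-r_S(\xi')|\le|\xi-\xi'|_{\Delta_S}$. Take a reference model that does not depend on $\xi$, so that $Q^*\sim\chi^2_p$. For $p\ge1$, Corollary 4 recovers the standard PG law as $\operatorname{tr}(\Delta_A+\Delta_B)\to0$.

In linear models it is enough that one of the two data sets be insensitive to $\xi$ [2]. In non-linear models it is not. To see this, note that for any 1-Lipschitz function $r$,

$$\min_\xi\big[\tfrac12(c-r(\xi))^2+|\xi-y|^2\big]\ge\tfrac13(c-r(y))^2,\tag{3.10}$$

because $\frac12(a-s)_+^2+s^2\ge a^2/3$ for $a,s\ge0$. Take $f_A=\theta+|\xi|_\Delta$ with $\Delta\preceq I$, $f_B=\theta$ and $\bar x=0$. Then $T^*\ge\frac13(g_A-g_B-|g_P|_\Delta)^2$. This diverges with $\operatorname{tr}\Delta$, even if every single eigenvalue of $\Delta$ is small.

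**Local bounds.** Suppose that the remainders $f_S-J_Sx$ obey a Lipschitz bound only on a region containing $\bar x$. By Kirszbraun's theorem they extend to $\mathbb R^d$ with the same bound. If the extension is weakly non-linear in the sense of section 2, the null version of Theorem 3 applies to it. It then applies to the original model as well, once we add the probability that a best fit of either model leaves the region.

## 4 The PG⁺ test statistic

PG⁺ depends on the position of the joint minimum as well as on its value. This introduces a further error.

**Theorem 7.** *Assume (2.3), (2.4) and the null hypothesis, and let $\mathcal E=\Lambda+\delta u$. With probability at least $1-10e^{-u}$,*

$$|T^+-Q^+|\le280\sqrt{\mathcal E}\,\big(\sqrt{\mathcal E}+\sqrt u+\sqrt\kappa\big).\tag{4.1}$$

*Consequently, if $\sigma_+>0$,*

$$\sup_t|\mathbb P(T^+>t)-\mathbb P(Q^+>t)|\le C\Big(\frac{\Lambda+\sqrt{\Lambda(1+\kappa)}}{\sigma_+}\Big)^{1/3}.\tag{4.2}$$

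*Proof.* In the joint fit, $\hat\xi-Y_P=(e(\hat x)-g^\perp)_P$. By (3.2),

$$\big||\hat\xi-Y_P|^2-|(g^\perp)_P|^2\big|\le100\mathcal E+20\sqrt{\mathcal E}\,|(g^\perp)_P| .$$

Gaussian concentration gives $|(g^\perp)_P|\le\sqrt\kappa+\sqrt{2u}$ with probability at least $1-e^{-u}$. Adding the bound of Theorem 3 proves (4.1). Then (4.2) follows as in Corollary 4. ∎

**Limiting cases.** If the prior dominates so that $\kappa=O(1)$, the errors in (3.8) and (4.1) have the same order. If data and prior have comparable precision on many parameters, then $\kappa$, $\sigma_*^2$ and $\sigma_+^2$ are all of order $q$. In that regime (3.9) requires $\Lambda\ll\sqrt q$, whereas (4.2) requires $\Lambda\ll1$.

## 5 Sharpness of the bounds

### 5.1 Results for the null hypothesis

As a benchmark, take $p=1$ and the reference model $J_Ax=J_Bx=(\theta,\xi)$. Here $\rho_i=1/2$ and $\kappa=2q/3$, and both $\sigma_*$ and $\sigma_+$ are of order $\sqrt q$.

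Let $\mathcal M_q(\ell)$ be the class of smooth models in which $f_S-J_Sx$ is $\ell$-Lipschitz for $S=A,B$ and has zero derivative at the true point $\bar x=0$. The reference distributions thus use the exact covariance matrices at the true point.

**Proposition 8.** *Let $q\to\infty$ with $\ell=\ell_q\le1/4$, and fix a nominal level $\alpha\in(0,1)$.*

*(i) If $\ell q^{1/4}\to0$, the rejection probability of PG\* tends to $\alpha$, uniformly over $\mathcal M_q(\ell)$. If $\ell q^{1/4}\to\infty$, its supremum over $\mathcal M_q(\ell)$ tends to 1.*

*(ii) The same holds for PG⁺, with $\ell q^{1/2}$ in place of $\ell q^{1/4}$.*

*Proof.* These models are weakly non-linear, so $\Lambda\le C\ell^2q$. The positive statements follow from (3.9) and (4.2).

For the converse in (i), take $f_B=(\theta,\xi)$ and

$$f_A=(\theta+r(\xi),\xi),\qquad r(\xi)=\ell\big(\sqrt{1+|\xi|^2}-1\big).$$

The separate minima are those of the linear model, since $\theta$ absorbs $r$. Let $\sqrt2\,\zeta$ be the difference of the first components of $g_A$ and $g_B$. Let $\bar g\sim N(0,I_q/3)$ be the average of the three measurements of $\xi$. By (3.10),

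$$T^*=Q^*-\zeta^2+\min_\xi\big[\tfrac12(\sqrt2\zeta-r(\xi))^2+3|\xi-\bar g|^2\big]\ge Q^*-\zeta^2+\tfrac13\big(\sqrt2\zeta-r(\bar g)\big)^2 .$$

The last term is $(1/9+o_P(1))\,\ell^2q$. It dominates the fluctuations of $Q^*$, which are of order $\sqrt q$.

For the converse in (ii), take $f_A=f_B=(\theta,\varphi(\xi_1),\dots,\varphi(\xi_q))$ with

$$\varphi(s)=s+\tfrac\ell2\big(s-\omega^{-1}\sin\omega s\big).$$

This model lies in $\mathcal M_q(\ell)$. As $\omega\to\infty$ at fixed $q$, it converges uniformly to the linear model with slope $k=1+\ell/2$, so the minima and the minimisers converge.

In that linear model, $T^+$ is $\zeta^2$ plus $q$ independent terms. Each has bounded variance and mean $2k^2/(1+2k^2)\ge2/3+\ell/6$. The mean of $T^+$ therefore exceeds that of $Q^+$ by at least $\ell q/6\gg\sqrt q$. Choosing $\omega=\omega_q$ large enough completes the proof. ∎

**Comparison between the two test statistics.** The difference reflects an observation of [2]: the mean of PG\* does not depend on the covariance matrices, while the mean of PG⁺ does.

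As an illustration, suppose that the Jacobian changes by $O(\mathcal L^{-1/2})$ per standard deviation, where $\mathcal L$ is the exposure, and that the fits stay within $O(\sqrt q)$ standard deviations of the true point. Then locally $\ell^2=O(q/\mathcal L)$. The sufficient conditions become $q^{3/2}\ll\mathcal L$ for PG\* and $q^2\ll\mathcal L$ for PG⁺.

### 5.2 Results for alternative hypotheses

We call an alternative *data-driven* if each $m_S$ is a prediction of the model, possibly at a different parameter value for each $S$, and

$$D_{AP}^2+D_{BP}^2\le D^2/2 .$$

At least half of the Asimov tension $D^2$ then remains after the subtractions in (2.1). This class includes case II of [2]. Let $c_\alpha$ denote the upper $\alpha$-quantile of $Q^*$.

**Corollary 9.** *Assume (2.3) and (2.4). Put $u=\ln(18/\alpha)$ and $\mathcal E=\Lambda+\delta u$. The test that rejects when*

$$T^*>c_{\alpha/2}+180(\mathcal E+\sqrt{\mathcal Eu})$$

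*has level at most $\alpha$ for every $\bar x$. It has power at least $1-\alpha$ against every data-driven alternative with*

$$D^2\ge C\,\big(c_{\alpha/2}-c_{1-\alpha/2}+u+\Lambda\big).\tag{5.1}$$

*Proof.* The level follows from Theorem 3. Under the alternative, with probability at least $1-\alpha$,

$$T^*\ge c_{1-\alpha/2}+D^2/2-180(D+\sqrt{\mathcal E})(\sqrt{\mathcal E}+\sqrt u).$$

Since $\mathcal E\le\Lambda+u$, this exceeds the threshold under (5.1) if $C$ is large enough. ∎

Only the last term of (5.1) is due to non-linearity. One might hope to remove it by calibrating with toy experiments or by choosing a better statistic. The next theorem shows that this is impossible in general.

**Theorem 10.** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Let $\Delta\succeq0$ be any $q\times q$ matrix, and put $\Lambda_0=\ln\det(I+\Delta)$. There is a model with $p=1$, linear in $\theta$, such that*

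$$|f_S(\theta,\xi)-f_S(\theta,\xi')|\le|\xi-\xi'|_\Delta\quad(S=A,B),\qquad Q^*\sim\chi^2_1,\qquad\Lambda\le6\Lambda_0 ,$$

*and in which every test of level $\alpha$ has power at most $\alpha+\epsilon$ against some data-driven alternative with*

$$D^2\ge\Lambda_0/500-C_\epsilon .$$

*The test may use full knowledge of the model.*

*Proof.* It suffices to find a mixture of null distributions and a mixture of such alternatives that are within total variation distance $\epsilon$. We may assume that $\Lambda_0$ is large, since the claim is otherwise trivial for a suitable $C_\epsilon$.

Diagonalise $\Delta$, with eigenvalues $a_1\ge\dots\ge a_q$. Put

$$b_i=\min(a_i,1),\qquad S_1=\sum_ib_i,\qquad S_2=\sum_{a_i>16}\ln(\sqrt{a_i}/4).$$

A term-by-term comparison gives $\Lambda_0\le3S_1+2S_2$. Hence $S_1$ or $S_2$ is at least $\Lambda_0/5$.

*Case 1: $S_1\ge\Lambda_0/5$.* We construct two well-separated sets of nuisance values that the prior measurement cannot tell apart.

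Consider first the cube $\{\pm\frac14\}^k$. Let $\bar P$ be the law of a uniform point of the cube plus standard normal noise. Draw $K=\lceil e^{k/10}\rceil$ independent uniform points, called the code, and let $P_0$ be the corresponding law for a uniformly chosen code point. Averaging over the code, the $\chi^2$ divergence satisfies

$$\mathbb E\,\chi^2(P_0\|\bar P)\le K^{-1}\big(1+\mathbb E\tanh^2(Z/4)\big)^k\le K^{-1}e^{k/15}\le e^{-k/30}.$$

Here $Z$ is one coordinate under $\bar P$, so $\mathbb EZ^2=17/16$. Fix a code that satisfies this bound.

By Hoeffding's inequality, the points within Hamming distance $k/4$ of the code make up a fraction at most $Ke^{-k/8}\le2e^{-k/40}$ of the cube. Call the remaining points far, and let $P_1$ be the law of a uniform far point plus noise. For large $k$,

$$\mathrm{TV}(P_0,P_1)\le\tfrac12e^{-k/60}+2e^{-k/40}\le3e^{-k/60}.$$

Every far point has squared Euclidean distance at least $k/16$ from the code.

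Choose $n_0=n_0(\epsilon)$ with $\sum_{n\ge n_0}3e^{-2^n/60}\le\epsilon$. Apply the construction to each block of coordinates $\{2^n,\dots,2^{n+1}-1\}\subset\{1,\dots,q\}$ with $n\ge n_0$, and set all other coordinates to zero. Let $\pi_0$ be the product of the code distributions and $\pi_1$ the product of the far distributions. After adding noise, they are within total variation distance $\epsilon$.

Let $r(\xi)$ be the distance from $\xi$ to the support of $\pi_0$ in the seminorm $(\sum_ib_i\xi_i^2)^{1/2}$. It is 1-Lipschitz for both $|\cdot|$ and $|\cdot|_\Delta$. On the support of $\pi_1$, summing over the blocks used,

$$r(\xi)^2\ge\frac1{16}\sum_n2^nb_{2^{n+1}-1}\ge\frac1{32}\sum_{i\ge2^{n_0+1}}b_i\ge\frac{S_1-2^{n_0+1}}{32}.$$

Take $f_A=\theta+r(\xi)$ and $f_B=\theta$, with the reference model obtained by dropping $r$. Condition (2.4) holds with $H_j=I/3$ and $\beta_j=0$. The fit $BP$ is linear, so $\Lambda\le2\ln\det(I+3\Delta)\le6\Lambda_0$.

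Consider the means $(m_A,m_B,m_P)=(0,0,\xi)$. For $\xi\sim\pi_0$ they satisfy the null hypothesis. For $\xi\sim\pi_1$ they have $D_{AP}=D_{BP}=0$, while (3.10) gives

$$D^2\ge r(\xi)^2/3\ge(S_1-2^{n_0+1})/96 .$$

These are the two required mixtures.

*Case 2: $S_2\ge\Lambda_0/5$.* Put $\gamma^2=S_2-2\ln(1/\epsilon)>0$. In the span of the coordinates with $a_i>16$, consider the ball $|\xi|\le\gamma/2$. Choose in it a maximal set $\{0,\xi_1,\dots,\xi_K\}$ whose points have mutual $|\cdot|_\Delta$-distances at least $2\gamma$. The $|\cdot|_\Delta$-balls of radius $2\gamma$ around these points cover the ball. Comparing volumes gives $K+1\ge e^{S_2}$.

Define $r:\mathbb R^q\to\mathbb R^K$ by

$$r_k(\xi)=(\gamma-|\xi-\xi_k|_\Delta)_+ .$$

At most one component is non-zero at any point. If $r_k(\xi)$ and $r_{k'}(\xi')$ are positive with $k\ne k'$, their sum is at most $|\xi-\xi'|_\Delta$ by the triangle inequality. Hence $|r(\xi)-r(\xi')|\le|\xi-\xi'|_\Delta$ for all $\xi,\xi'$.

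Take $f_A=f_B=(\theta,r(\xi))$, again dropping $r$ for the reference model. Then $H_j=I$ and $\beta_j=0$ are admissible, and $\Lambda\le4\Lambda_0$.

The zero mean satisfies the null hypothesis. For each $k$, consider the alternative $m_A=f_A(0,\xi_k)$, $m_B=0$, $m_P=0$. It has $D_{AP}^2\le|\xi_k|^2\le\gamma^2/4$ and $D_{BP}=0$. Since $f_A=f_B$, it also has $D^2\ge\gamma^2/2$, so it is data-driven.

These $K$ means are orthogonal and have length $\gamma$. Their uniform mixture therefore has $\chi^2$ divergence $(e^{\gamma^2}-1)/K\le\epsilon^2$ from the null distribution, and total variation distance at most $\epsilon/2$. ∎

In the models of Theorem 10 the linear approximation predicts sensitivity to a tension of order one. For large $\Lambda_0$ and a fixed small $\alpha$, the smallest tension that any test detects uniformly is of order $\Lambda_0$. By Corollary 9, PG\* with a raised threshold attains this order.

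## 6 Summary

For Gaussian data and predictions that satisfy (2.3) and (2.4), the effect of non-linearity on the prior-constrained PG tests is controlled by the quantity $\Lambda$ of (2.5). The generalised $\chi^2$ law of PG\* is accurate when $\Lambda+\sqrt\Lambda$ is small compared with its standard deviation. Otherwise a raised threshold restores validity. The resulting loss, of order $\Lambda$, cannot be avoided by any test in the worst case. PG⁺ has an additional error of order $\sqrt{\Lambda\kappa}$, which favours PG\* in fits where the data constrain many nuisance parameters about as well as the prior does.

The results have three limitations. They rely on Gaussian errors of known covariance and do not cover small Poisson counts. The constants in Theorems 3 and 7 are too large to give useful corrections at a few standard deviations, although Propositions 5 and 6 are explicit. Finally, Theorem 10 is a worst-case statement, and its second construction uses exponentially many data points. A particular model may behave much better than its value of $\Lambda$ suggests.

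## A More than two data sets

For $N$ data sets with a common prior, the statistics of [2] are

$$T^*=\chi^2_{{\rm all},\min}-\sum_{S=1}^N\chi^2_{SP,\min},\qquad T^+=T^*+(N-1)\,|\hat\xi_{\rm all}-Y_P|^2 .$$

Assume (2.3) and (2.4) for the $N+1$ fits, and put $\mathcal E_j=\Lambda_j+\delta_ju$. Define $Q^*$, $Q^+$ and $\kappa$ as in section 2, with the factor $N-1$ included in $Q^+$ but not in $\kappa$. Under the null hypothesis, Theorem 2 gives

$$|T^*-Q^*|\le60\sum_j\big(\mathcal E_j+\sqrt{\mathcal E_ju}\big)$$

with probability at least $1-3(N+1)e^{-u}$. For $|T^+-Q^+|$, the proof of Theorem 7 adds

$$(N-1)\big[100\,\mathcal E_{\rm all}+20\sqrt{\mathcal E_{\rm all}}\,(\sqrt\kappa+\sqrt{2u})\big]$$

to the bound and $e^{-u}$ to the exceptional probability. The same argument applies to the original PG statistic, and to any other signed sum of $\chi^2$ minima whose fits satisfy (2.3) and (2.4).
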